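# The Optimal Price of Not Knowing How Coverage Values Aggregate in Sensor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensors are often selected from pairwise coverage values, without knowing how these values combine. Bar-Noy, Johnson, Naghibolhosseini, Rawitz and Shamoun showed that selecting by one of the functions max, sum and prob and evaluating by another can lose a factor of Θ(√n) on n sensors. They asked whether dividing the budget among several criteria can give a good guarantee. We show that it can, and we determine the best guarantee up to a constant. We assume that all sensors aggregate by the same unknown symmetric, monotone, submodular function of the pairwise values, which takes values in [0,1], returns a single value unchanged, and does not decrease when a value is raised. We compute in polynomial time one selection that is within O(log² n / log log n) of optimal for all such functions at once. Node weights are arbitrary, and each cost may be up to half the budget. No algorithm has a better order of guarantee, even with randomization, unlimited time, and unit weights and costs. On the same class of functions, every greedy hybrid of max, sum and prob loses Θ(√n). For unit weights and costs and worst-case tie breaking, we also find the exact leading constants of the four original Θ(√n) bounds.

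## I. INTRODUCTION

A sensor network with a limited budget activates some of its sensors and uses them to predict the others. It is usually possible to estimate how well one sensor predicts another. It is much harder to tell how well a group predicts a sensor, so the pairwise values are combined by a convenient formula. The usual choices are the largest value (max), the total truncated at one (sum), and the probability that at least one of several independent predictions succeeds (prob).

Bar-Noy et al. [1] studied the loss caused by choosing the wrong formula. For n sensors of unit weight and cost, they proved that greedy selection by the wrong one of these functions loses a factor of at most √n. They also proved that the loss can be Ω(√n) when one of the two functions is max. Alternating between max and sum protects against all three functions, but they found another submodular function for which this hybrid loses Ω(n^{1/4}). They left open whether a division of the budget among known criteria can protect against an unknown one.

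Our main result lowers the price of an unknown function from √n to

$$\Theta\!\left(\frac{\log^2 n}{\log\log n}\right)$$

and shows that this order is optimal. The unknown function is assumed to be an *aggregator*, as defined in Section III. It is a normalized, monotone, submodular function of the multiset of pairwise values, common to all nodes, under which a better pairwise value never hurts. We do not assume continuity, concavity or homogeneity.

The algorithm never evaluates the aggregator, and it allows arbitrary node weights. It is deterministic when no node costs more than half the budget. With one random choice, it gives the same guarantee in expectation for costs up to the whole budget. The matching lower bound holds for all randomized algorithms, already with unit weights and costs.

The improvement is not a consequence of restricting attention to aggregators: every greedy hybrid of max, sum and prob still loses Θ(√n) on this class. Some restriction is also necessary. If a better pairwise value is allowed to hurt, every algorithm loses Ω(√n).

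We also close the constant gaps in the √n bounds of [1], under its assumptions of unit weights and costs and adversarial tie breaking. Three of the four prices are (1/2 + o(1))√n. The fourth is (γ + o(1))√n, where γ ≈ 0.319.

Section II reviews related work, and Section III defines the problem. Section IV proves two inequalities for aggregators. Section V determines the price of the standard criteria. Section VI presents the new algorithm and the matching lower bound, and Section VII concludes.

## II. RELATED WORK

The model, the price of a wrong objective, and the proposal to split the budget are from [1], which is the closest work to ours. We know of no earlier polylogarithmic guarantee for an unknown aggregator. When a monotone submodular objective is known, greedy selection under a cardinality constraint obtains a 1 − 1/e fraction of the optimum, as shown by Nemhauser et al. [2]. Khuller et al. [3] treat coverage with costs, and we use their device of keeping the best single node as a fallback.

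Similar objectives appear in committee selection. Skowron et al. [4] aggregate each voter's values by a known ordered weighted average. Lackner and Skowron [5] measure how well standard voting rules approximate the analogues of max and sum. Goel and Meyerson [6] and Gupta et al. [7] study solutions that are good for many symmetric objectives at once. Their symmetric function is applied once, to the vector of outcomes of all clients. Ours is applied separately at each node, and the results are added.

Downie et al. [8] show that evaluating a general submodular function only on small sets gives poor guarantees. Their proof hides a set on which the function is additive, and we use the same idea in Theorem VI.4. Sekar et al. [9] approximate a known symmetric submodular function by *replication scores*, which are its values on repeated copies of one item. Section IV builds on that idea, although our scores occur only in the analysis. Accepting elements whose marginal gain passes a threshold, for geometrically spaced guesses of the attainable value, is a technique from streaming submodular maximization [10].

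## III. PROBLEM FORMULATION

We use the model of [1]. An instance has a set V of n ≥ 2 nodes and a budget k. Node i has a weight $w_i>0$ and a cost $c_i$ with $0<c_i\le k$. The edge from j to i has weight $w_{ji}\in[0,1]$, and $w_{ii}=1$. In our constructions, all other unspecified edges have weight zero. A set S is *feasible* if its total cost c(S) is at most k. With unit costs, k is an integer between 1 and n.

For a multiset X, we write X + x for X with one more copy of x.

**Definition III.1.** An *aggregator* is a function φ from finite multisets over [0,1] to [0,1] such that:

- **(A1)** φ(∅) = 0 and φ({x}) = x.
- **(A2)** 0 ≤ φ(Y + x) − φ(Y) ≤ φ(X + x) − φ(X) whenever X ⊆ Y.
- **(A3)** φ(X + x) ≤ φ(X + y) whenever x ≤ y.

The value of a selection S is

$$W_\varphi(S)=\sum_{i\in V}w_i\,\varphi(\{w_{ji}:j\in S\}),$$

and $OPT_\varphi$ is the largest value of a feasible set. The functions max, sum and prob are the aggregators $\max X$, $\min\{1,\sum_{x\in X}x\}$ and $1-\prod_{x\in X}(1-x)$. The maximum of an empty multiset is zero.

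By (A1) and (A2), both φ and $W_\varphi$ are monotone and subadditive, and

$$W_{max}(S)\le W_\varphi(S)\le W_{sum}(S).\tag{1}$$

A single node has the same value under every aggregator. Let $v^*$ be a node of largest such value, and let A be this value. The self-loops give $A\ge w^*$, where $w^*=\max_i w_i$.

**Definition III.2.** A *selection rule* receives the instance, but not φ, and returns a feasible set S, possibly at random. Its *price* is the supremum of $OPT_\varphi/\mathbb E[W_\varphi(S)]$ over all aggregators and all n-node instances under consideration.

For unit costs, $ALG_a$ denotes the set built in k steps, each adding a node of largest gain in $W_a$. As in [1], d(a,b) is the worst ratio $W_a(ALG_a)/W_a(ALG_b)$ over n-node instances, with ties broken by an adversary.

## IV. PROBLEM ANALYSIS

We first compare an aggregator with sums of functions of one variable. Fix φ. For an integer ℓ ≥ 1, define

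$$g_\ell(x)=\frac1\ell\,\varphi(\{\underbrace{x,\dots,x}_{\ell}\}).$$

This function is nondecreasing, with $g_\ell(0)=0$ and $g_\ell(1)\le 1/\ell$. The next two lemmas bound φ from above and from below.

**Lemma IV.1.** Let B ≥ 2 be an integer, and let X have fewer than $B^B$ entries. List them as $x_1\ge x_2\ge\cdots$, continuing with zeros. Then

$$\varphi(X)\le\sum_{p=0}^{B-1}\ \sum_{t=1}^{B^{p+1}}g_{B^p}(x_t).$$

*Proof:* The ranks $1,\dots,B^B-1$ are partitioned by the intervals $[r\ell,(r+1)\ell-1]$, where $\ell=B^p$, $0\le p<B$ and $1\le r<B$. Such an interval contains ℓ entries, each at most $x_{r\ell}$. By (A3), their value under φ is at most

$$\ell\,g_\ell(x_{r\ell})\le\sum_{t=(r-1)\ell+1}^{r\ell}g_\ell(x_t).$$

Sum over the intervals and use subadditivity. ∎

**Lemma IV.2.** For $X=\{x_1,\dots,x_m\}$ and any positive integers $\ell_1,\dots,\ell_m$,

$$\sum_{r=1}^m g_{\ell_r}(x_r)\le\Big(1+\sum_{r=1}^m\frac1{\ell_r}\Big)\varphi(X).$$

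*Proof:* Let $\Delta_r=\varphi(\{x_1,\dots,x_r\})-\varphi(\{x_1,\dots,x_{r-1}\})$, so that $\sum_r\Delta_r=\varphi(X)$. Add $\ell_r$ copies of $x_r$ to X. By (A2), each copy adds at most $\Delta_r$, and the result is worth at least as much as the copies alone. Hence

$$\ell_r\,g_{\ell_r}(x_r)\le\varphi(X)+\ell_r\Delta_r.$$

Divide by $\ell_r$ and sum over r. ∎

The functions $g_\ell$ are unknown, so we express them through criteria that depend only on the graph. For a threshold τ > 0 and an integer cap q ≥ 1, let

$$N_i^\tau(T)=|\{j\in T:w_{ji}\ge\tau\}|,\qquad F_{\tau,q}(T)=\sum_{i\in V}w_i\min\{q,N_i^\tau(T)\}.$$

This criterion does not decrease when T grows or τ is lowered. We write $F_{\tau,q}(j\mid T)=F_{\tau,q}(T\cup\{j\})-F_{\tau,q}(T)$.

Let $x^i_t(T)$ be the t-th largest weight of an edge from T to i, or zero if t > |T|. Define

$$G_{\ell,q}(T)=\sum_{i\in V}w_i\sum_{t=1}^q g_\ell(x^i_t(T)).$$

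Let $1=\tau_1>\dots>\tau_h$ be the distinct positive edge weights, and put $\tau_{h+1}=0$. Among the q heaviest edges from T to i, exactly $\min\{q,N_i^\tau(T)\}$ have weight at least τ. Therefore

$$G_{\ell,q}(T)=\sum_{r=1}^h\big(g_\ell(\tau_r)-g_\ell(\tau_{r+1})\big)F_{\tau_r,q}(T).\tag{2}$$

The coefficients in (2) are nonnegative, do not depend on q or T, and sum to $g_\ell(1)\le1/\ell$.

## V. PRICE OF USING THE STANDARD OBJECTIVE FUNCTIONS

In this section all nodes have unit weights and costs. We first consider selection by one criterion, and then hybrids.

### A. Selection by One Criterion

The following bound is asymptotically half that of [1, Theorem V.1].

**Theorem V.1.** When nodes have unit weights and costs, for every b ∈ {max, sum, prob}, every aggregator φ and every tie breaking rule,

$$OPT_\varphi\le\Big(\tfrac12\sqrt n+O(n^{1/4})\Big)W_\varphi(ALG_b).$$

*Proof:* Let $S=ALG_b$ and $Y=W_{max}(S)\ge k$, and let Q be any feasible set. By (1), it suffices to bound $W_{sum}(Q)/Y$. Since $W_{sum}(Q)\le n$, we may assume that $Y<2\sqrt n$.

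Suppose that b = max. The first step gains A. Every later step gains at least 1 − Y/n. This is trivial if Y = n. Otherwise some node has coverage at most Y/n < 1, so it is unselected, and selecting it raises its coverage to one. Thus $Y\ge A+(k-1)(1-Y/n)$. Since k ≤ Y, we obtain, for any value of Y,

$$A+k\le Y+1+Y^2/n.\tag{3}$$

For $Y<2\sqrt n$ this gives $W_{sum}(Q)\le kA\le(Y+5)^2/4$. The ratio is then at most $Y/4+9\le\sqrt n/2+9$.

Now suppose that b is sum or prob. Write Y = k + β, where $\beta=\sum_{i\notin S}\max_{j\in S}w_{ji}$. Let T consist of the first $t=\lceil\sqrt k\rceil$ selected nodes, and put E = k + tβ. Then

$$W_b(T)\le W_{sum}(T)\le E.$$

Greedy gains do not increase, so the t-th gain is at most E/t. By submodularity, adding any one node to T gains at most E/t in $W_b$. We claim that

$$W_{sum}(Q\setminus T)\le W_b(T)+\sum_{j\in Q\setminus T}\big(W_b(T\cup\{j\})-W_b(T)\big).$$

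For sum, this follows from monotonicity and submodularity. For prob, let $\pi_i$ be the coverage of i by T, and let $z_i=\sum_{j\in Q\setminus T}w_{ji}$. Node i contributes $\min\{1,z_i\}$ on the left and $\pi_i+(1-\pi_i)z_i$ on the right. The latter is a convex combination of 1 and $z_i$, which proves the claim.

Also $W_{sum}(Q\cap T)\le E$. Consequently

$$W_{sum}(Q)\le 2E+\frac{kE}t=k\beta+\frac{k^2}t+2k+2t\beta\le\frac{Y^2}4+3tY.$$

The ratio is at most $Y/4+3t$, and $t=O(n^{1/4})$ because $k\le Y<2\sqrt n$. ∎

**Theorem V.2.** When nodes have unit weights and costs, each of d(max, sum), d(max, prob) and d(sum, max) equals $(\frac12+o(1))\sqrt n$. Moreover,

$$d(prob,max)=(\gamma+o(1))\sqrt n,\qquad\gamma=\max_{x>0}\frac{1-e^{-x^2}}{2x}\approx0.319.$$

*Proof:* For the first three prices, Theorem V.1 gives the upper bound. Theorems V.3–V.5 of [1] give instances with k² + 2k nodes and ratio (k + 1)/2. Every step of the greedy runs on these instances gains at least one, so the runs remain valid when isolated nodes are added. This gives the lower bound for every n.

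For the upper bound on d(prob, max), let $Y=W_{max}(ALG_{max})$ and let Q be feasible. By (1), it suffices to bound $W_{prob}(Q)/Y$. If $Y\ge4\sqrt n$, this ratio is at most $\sqrt n/4<\gamma\sqrt n$. If $Y\le n^{1/4}$, it is at most $kA/Y\le Y\le n^{1/4}$. In the remaining case, (3) gives $A+k\le Y+17=(1+o(1))Y$.

Put $\delta=n^{-1/4}$. The greedy guarantee [2] gives $W_{max}(Q)\le2Y$, so at most 2Y/δ nodes receive an edge of weight at least δ from Q. For the other nodes, use $1-w\ge e^{-w/(1-\delta)}$ for $0\le w\le\delta$. The edges leaving Q have total weight at most kA. By Jensen's inequality and the bound $1-e^{-y}\le2\gamma\sqrt y$,

$$W_{prob}(Q)\le\frac{2Y}\delta+n\Big(1-e^{-kA/((1-\delta)n)}\Big)\le\frac{2Y}\delta+\frac{\gamma\sqrt n\,(A+k)}{\sqrt{1-\delta}}.$$

This is at most $(\gamma+o(1))\sqrt n\,Y$.

For the lower bound, we adjust the parameters of the instance in [1, Theorem V.7]. Let x attain γ, and let $k=\lfloor x\sqrt n\rfloor$. Take k sources, k isolated nodes and n − 2k targets. Join every source to every target with weight $x/\sqrt n$. Then $ALG_{prob}$ takes all the sources and has value $(1-e^{-x^2}+o(1))n$. The adversary makes $ALG_{max}$ take one source and k − 1 isolated nodes, whose value under prob is at most $2x\sqrt n$. ∎

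### B. Hybrids of the Three Criteria

A *standard hybrid* takes k steps. In each it chooses one of max, sum and prob, in any manner, and adds a node of largest gain under that criterion. For the hybrid of max and sum, [1, Theorem VI.1] gives a lower bound of order $n^{1/4}$. The correct exponent is 1/2.

**Theorem V.3.** When nodes have unit weights and costs, every standard hybrid has price Θ(√n).

*Proof:* The selection has value at least max{A, k}, and the optimum is at most min{kA, n}. So the price is at most min{k, n/k} ≤ √n.

For the lower bound, let k ≥ 2 be largest with 9k² + 4k ≤ n. Take the following three parts, and make all remaining nodes isolated:

1. k sources, each joined to the same k² targets with weight 1/k;
2. k sources, each joined to the same 8k² further targets with weight 1/(2k);
3. k disjoint edges of weight one.

We show by induction that a hybrid selects only sources and tails of edges in Part 3, with at most one source from Part 1. Before each step, Part 2 has an unselected source and Part 3 has an untouched edge. Under sum or prob, that source gains at least $1+4k(1-\frac1{2k})^k\ge1+2k$, while nodes of every other kind gain at most 1 + k. Under max, the tail of the untouched edge gains 2. A target, a head, an isolated node or a second source from Part 1 gains at most 1. This completes the induction.

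Now evaluate by

$$\varphi(X)=\min\Big\{1,\ \sum_{x\in X,\ x\ge1/k}x+\max\{x\in X:x<1/k\}\Big\}.$$

Property (A1) is immediate. Property (A2) holds because sums and truncations preserve monotone submodularity. Property (A3) needs checking only when an entry is raised across 1/k. In that case the sum gains at least 1/k and the maximum loses less than 1/k.

The sources of Part 1 have value at least k². The hybrid obtains at most 2k from the selected nodes and the heads, k from the targets of Part 1, and 4k from the targets of Part 2. The ratio is at least k/7. ∎

## VI. HYBRID THRESHOLD SELECTION

The last proof shows that an aggregator can behave very differently on two nearby edge weights. We therefore do not round the weights. Each share of the budget is instead given a level of coverage to reach, and it tries to reach that level with the heaviest edges possible.

### A. The Algorithm

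Let B be the least integer with $B^B>n$, and put

$$L=\lfloor2\log_2n\rfloor+2,\qquad M=BL,\qquad\kappa=\frac k{4M}.$$

Then 2 ≤ B ≤ L, B = Θ(log n / log log n), and M = Θ(log² n / log log n). A node is *cheap* if its cost is at most κ. For p = 0, …, B − 1, let $q_p=\max\{1,B^{p-1}\}$. These caps satisfy

$$\frac{B^{p+1}}{q_p}\le B^2\qquad\text{and}\qquad\sum_{p=0}^{B-1}\frac{q_p}{B^p}\le2.\tag{4}$$

The algorithm in Fig. 1 has M phases, one for each index p and level Λ.

```
R ← ∅
for p ← 0, …, B−1 do
    R_p ← ∅
    for Λ ← w*, 2w*, 4w*, …, 2^(L−1) w* do
        T ← ∅
        for τ ← τ_1, …, τ_h do            (decreasing order)
            while c(T) < κ and some cheap j ∉ R has
                  F_{τ,q_p}(j | T) ≥ Λ c_j / κ do
                add j to T, to R_p and to R
return R
```

Fig. 1. Hybrid threshold selection

There are at most n² thresholds and at most n additions, so the running time is polynomial. The sets $R_p$ are disjoint. Each phase spends less than 2κ, so c(R) ≤ k/2.

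### B. Upper Bound

The following lemma holds for all thresholds at once. It compares the cap $q_p$ used by the algorithm with the larger cap required by Lemma IV.1.

**Lemma VI.1.** Let Q be a feasible set of cheap nodes disjoint from R. For every p and every $\tau\in\{\tau_1,\dots,\tau_h\}$,

$$F_{\tau,B^{p+1}}(Q)\le(B^2+8M)\,F_{\tau,q_p}(R_p)+4Mw^*.$$

*Proof:* Write $q=q_p$ and $f=F_{\tau,q}(R_p)$. Since $f\le n^2w^*<2^{L-1}w^*$, there is a smallest level Λ greater than f. It satisfies $\Lambda\le2f+w^*$.

Throughout phase (p, Λ) we have $F_{\tau',q}(T)\ge\Lambda c(T)/\kappa$, where τ′ is the current threshold. This holds initially, each addition preserves it, and lowering the threshold cannot decrease its left side.

Let T be the set of this phase at the moment the while loop for τ ends. Since $T\subseteq R_p$,

$$\Lambda c(T)/\kappa\le F_{\tau,q}(T)\le f<\Lambda.$$

Thus c(T) < κ, and the loop ended because no available node passed the test. Every node of Q was available, so $F_{\tau,q}(j\mid T)<\Lambda c_j/\kappa$ for all j ∈ Q.

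Let $U=\{i:N_i^\tau(T)<q\}$. The nodes of U contribute to $F_{\tau,B^{p+1}}(Q)$ at most

$$\sum_{i\in U}w_iN_i^\tau(Q)=\sum_{j\in Q}F_{\tau,q}(j\mid T)\le\frac{\Lambda k}\kappa=4M\Lambda\le8Mf+4Mw^*.$$

Each node i outside U contributes $qw_i$ to $F_{\tau,q}(T)$, so these nodes have total weight at most f/q. By (4), they contribute to $F_{\tau,B^{p+1}}(Q)$ at most $B^{p+1}f/q\le B^2f$. Adding the two contributions proves the lemma. ∎

**Theorem VI.2.** Let nodes have arbitrary weights. If every cost is at most k/2, then $S=R\cup\{v^*\}$ is feasible, and simultaneously for all aggregators φ,

$$OPT_\varphi\le40M\cdot W_\varphi(S)=O\!\left(\frac{\log^2n}{\log\log n}\right)W_\varphi(S).$$

For costs up to k, the rule that returns R with probability 7/10 and $\{v^*\}$ otherwise has price at most 40M.

*Proof:* Fix φ and an optimal set. Divide this set into the nodes in R, the nodes that are not cheap, and the remainder Q. The first part has value at most $W_\varphi(R)$. The second has at most k/κ = 4M nodes, so its value is at most 4MA.

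For Q, apply Lemma IV.1 at each node. Then apply Lemma VI.1 to each term of (2), whose coefficients for $\ell=B^p$ sum to at most $B^{-p}$. This gives

$$W_\varphi(Q)\le\sum_{p=0}^{B-1}G_{B^p,B^{p+1}}(Q)\le(B^2+8M)\sum_{p=0}^{B-1}G_{B^p,q_p}(R_p)+4Mw^*\sum_{p=0}^{B-1}B^{-p}.\tag{5}$$

The last term is at most $8Mw^*\le8MA$.

Now fix a node i. For each p, take the $q_p$ heaviest edges from $R_p$ to i, or all of them if there are fewer, and assign to each the integer $B^p$. The sets $R_p$ are disjoint, so the chosen weights form a sub-multiset of $\{w_{ji}:j\in R\}$. By (4), the reciprocals of the assigned integers sum to at most 2. Lemma IV.2 and monotonicity give

$$\sum_{p=0}^{B-1}\sum_{t=1}^{q_p}g_{B^p}(x^i_t(R_p))\le3\,\varphi(\{w_{ji}:j\in R\}).$$

Multiplying by $w_i$ and summing over i yields

$$\sum_{p=0}^{B-1}G_{B^p,q_p}(R_p)\le3W_\varphi(R).\tag{6}$$

Add the bounds for the three parts, using (5), (6) and B² ≤ M:

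$$OPT_\varphi\le(1+3B^2+24M)W_\varphi(R)+12MA\le28M\,W_\varphi(R)+12M\,W_\varphi(\{v^*\}).$$

Both statements follow from this inequality and c(R) ≤ k/2. ∎

With unit costs, the deterministic statement covers every k ≥ 2. For k = 1, the set $\{v^*\}$ is optimal.

*Costs equal to the budget.* Randomization is needed if a node may cost k. Take m sources of weight 1/m and cost k/m. Join each of them, with edge weight 1/m, to the same m targets of weight 1 and cost k. Add an isolated node of weight √m and cost k. Selecting that node loses a factor of at least √m under sum. Every other feasible set loses at least √m/2 under max.

*The function used in [1].* The $n^{1/4}$ example of [1] uses $\min\{\sum x,\theta\}$, which violates (A1) on entries above θ. For unit costs and k ≥ 4M, our guarantee covers it as well, if $v^*$ is replaced by a heaviest node. All nodes are then cheap. In place of (A1), the proof needs only φ(∅) = φ({0}) = 0 and φ ≤ φ({1}). The last term of (5) becomes at most $8Mw^*\varphi(\{1\})$, and a heaviest node has value at least $w^*\varphi(\{1\})$.

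### C. Lower Bounds

We now show that the order of Theorem VI.2 cannot be improved. No complexity assumption is involved.

**Theorem VI.3.** Every selection rule, deterministic or randomized, has price Ω(log² n / log log n), even when nodes have unit weights and costs.

*Proof:* For σ ∈ (0,1] and an integer λ ≥ 1, let $H_{\sigma,\lambda}(X)$ be the sum of the λ largest numbers min{x, σ} with x ∈ X, or of all of them if there are fewer. Define

$$\psi_{\sigma,\lambda}(X)=\min\{1,\ (\max X-\sigma)^++H_{\sigma,\lambda}(X)\},$$

where $y^+=\max\{y,0\}$. Both summands satisfy (A2) and (A3), and on a single entry x they add up to x. Hence $\psi_{\sigma,\lambda}$ is an aggregator.

*The instance.* Let $m=\lfloor(\log_2n)/10\rfloor$, and assume that m ≥ 18. Put D = m² and $P=\lfloor m/\log_2m\rfloor$. For 1 ≤ u ≤ m and 1 ≤ p ≤ P, set

$$\lambda_p=2^mD^p,\qquad k=\lambda_P,\qquad\sigma_u=\frac{4^{u-m}}k,\qquad t_{up}=kD\,2^{2m-u+p}.$$

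For each pair (u,p), create a component of $k/\lambda_p$ disjoint complete bipartite graphs. Each graph has $\lambda_p$ sources, $t_{up}$ targets, and edges of weight $\sigma_u$ from sources to targets. Every component thus has k sources. Since $k\le2^{3m}$, the number of nodes is at most

$$mP\,(k+k^2D\,2^{3m})\le2m^42^{9m}\le2^{10m}\le n.$$

Add isolated nodes to reach n.

*The optimum.* Fix a pair (u′,p′), and evaluate by $\psi=\psi_{\sigma_{u'},\lambda_{p'}}$. Write

$$Z_{up}=k\,t_{up}\,\sigma_u=kD\,2^{u+p}.$$

Selecting the sources of component (u′,p′) gives each of its targets coverage $\lambda_{p'}\sigma_{u'}\le1$. Therefore $OPT_\psi\ge Z_{u'p'}$.

*An arbitrary selection.* Let S be feasible, and let it contain $x_{up}k$ sources of component (u,p). Then $\sum x_{up}\le1$. The selected nodes themselves contribute at most k, and the only other nodes with positive coverage are targets. Over all unselected targets, the first summand of ψ contributes at most

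$$\sum_{u,p}\frac{Z_{up}}{\lambda_p}=kD\sum_u2^{u-m}\sum_p(2/D)^p\le8k.$$

These two contributions together are at most $9k\le3Z_{u'p'}/D$.

Over the unselected targets of component (u,p), the second summand contributes at most

$$\min\{\sigma_u,\sigma_{u'}\}\,t_{up}\min\Big\{x_{up}k,\ \frac k{\lambda_p}\lambda_{p'}\Big\}=Z_{u'p'}\,2^{-|u-u'|}\,2^{p-p'}\min\{x_{up},D^{p'-p}\}.$$

For p > p′, bound the last minimum by $D^{p'-p}$. These components then contribute at most $3Z_{u'p'}\sum_{s\ge1}(2/D)^s\le12Z_{u'p'}/D$ in total. For p ≤ p′, bound it by $x_{up}$. We obtain

$$\frac{W_\psi(S)}{OPT_\psi}\le\frac{15}D+\sum_u\sum_{p\le p'}2^{-|u-u'|}\,2^{p-p'}x_{up}.\tag{7}$$

*Averaging.* Summed over all pairs (u′,p′), the coefficient of each $x_{up}$ in (7) is at most 3 · 2 = 6. Since D ≥ mP, the average of (7) over the mP pairs is at most 21/(mP). This holds for every feasible S, and hence in expectation for a random S. Thus for every rule, some pair (u′,p′) satisfies

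$$\frac{OPT_\psi}{\mathbb E[W_\psi(S)]}\ge\frac{mP}{21}=\Omega\!\left(\frac{\log^2n}{\log\log n}\right).\qquad∎$$

Finally, we show that assumption (A3) cannot be dropped.

**Theorem VI.4.** If φ is required to satisfy only (A1) and (A2), then every selection rule has price Ω(√n), even when nodes have unit weights and costs.

*Proof:* Let $k=\lfloor\sqrt{n/2}\rfloor$. Take k groups of k sources and k² targets, and make all remaining nodes isolated. Choose distinct numbers $\sigma_1,\dots,\sigma_k\in[\frac1{2k},\frac1k]$, and join each source of group u to every target with weight $\sigma_u$.

Let $\varphi_u(X)$ be the sum of the entries equal to $\sigma_u$, plus the largest other entry, truncated at one. It satisfies (A1) and (A2). Under $\varphi_u$, group u has value at least k²/2. A feasible set with $s_u$ sources from group u has value at most $k+k(s_u+1)$. Since $\sum_us_u\le k$, the average of this bound over u is at most 3k. So every rule loses a factor of at least k/6 for some u. ∎

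## VII. CONCLUSION

We determined the price of not knowing a common aggregator of pairwise coverage values. The best selection rule has price Θ(log² n / log log n), whereas max, sum, prob and all their greedy hybrids have price Θ(√n) on unit instances. For aggregators, this answers the question of [1] about splitting the budget. The guarantee allows arbitrary node weights and costs up to half the budget, or up to the whole budget with randomization. For unit weights and costs, we also obtained the leading constants of the four Θ(√n) prices in [1].

Our results concern the worst case. We have not optimized the constant in Theorem VI.2 or tested the algorithm on data, and the stated bound is smaller than √n only for very large networks. It remains to find a version with small constants, and to determine the price when different nodes may use different aggregators.

## REFERENCES

[1] A. Bar-Noy, M. P. Johnson, N. Naghibolhosseini, D. Rawitz, and S. Shamoun, "The price of incorrectly aggregating coverage values in sensor selection," in *DCOSS*, 2015.

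[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, no. 1, pp. 265–294, 1978.

[3] S. Khuller, A. Moss, and J. Naor, "The budgeted maximum coverage problem," *Information Processing Letters*, vol. 70, no. 1, pp. 39–45, 1999.

[4] P. Skowron, P. Faliszewski, and J. Lang, "Finding a collective set of items: From proportional multirepresentation to group recommendation," *Artificial Intelligence*, vol. 241, pp. 191–216, 2016.

[5] M. Lackner and P. Skowron, "A quantitative analysis of multi-winner rules," arXiv:1801.01527.

[6] A. Goel and A. Meyerson, "Simultaneous optimization via approximate majorization for concave profits or convex costs," *Algorithmica*, vol. 44, no. 4, pp. 301–323, 2006.

[7] S. Gupta, J. Moondra, and M. Singh, "Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees," arXiv:2311.03230.

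[8] A. Downie, B. Gharesifard, and S. L. Smith, "Submodular maximization with limited function access," arXiv:2201.00724.

[9] S. Sekar, M. Vojnovic, and S.-Y. Yun, "A test score based approach to stochastic submodular optimization," arXiv:1605.07172.

[10] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, "Streaming submodular maximization: Massive data summarization on the fly," in *KDD*, 2014.
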